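\documentclass{article}

\usepackage{amsmath,latexsym,amssymb}
\usepackage{geometry}
\newcommand{\diag}{\ensuremath{\mathrm{diag}}}
\newcommand{\Rank}{\ensuremath{\mathrm{Rank}}\,}
\newcommand{\Ima}{\ensuremath{\mathrm{Im}}\,}
\newcommand{\Ker}{\ensuremath{\mathrm{Ker}}\,}
\newcommand{\JJ}{\mathbb{J}}
\newcommand{\RR}{\mathbb{R}}
\newtheorem{theorem}{Theorem}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{\Large{\textbf{The Number of Feedback Channels Needed to Realize Stable Linear Quantum Stochastic Systems with a Fixed Bank of Cavities}}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Linear Quantum Stochastic System (LQSS) with $n$ modes can be realized by connecting cavities to a static linear network, with one feedback channel for every mode. We ask how few channels suffice if the dynamical part, a bank with $N$ modes, is built once, and only the static network is changed. Every stable LQSS with $n$ modes and $m$ inputs must be realized exactly, in the usual model without losses or delays. If the bank and the network are passive, the passive LQSSs require exactly $n$ channels, however large $N$ is. With squeezers, the least number of channels for $N\geq n$ is $\max\{2n-N,\sqrt{n\min(m,n)}\}$, up to absolute constant factors. For $n\leq N\leq 2n$, it lies between $2n-N$ and $2n-N+4\sqrt{(m+3)(N-n)}$. Thus one channel per mode is optimal without extra cavities, while $2n$ cavities need only $O(\sqrt{mn})$ channels. The upper bounds are attained by chains of identical passive cavities, with an internally stable closed loop that has one additional, decoupled, external channel. The main tool is a decomposition of symplectic maps with distinct real eigenvalues into long shifts and a small remainder.
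\end{abstract}

\section{Introduction}
\label{sec:intro}

Linear Quantum Stochastic Systems (LQSSs) model networks of optical cavities, parametric amplifiers and related devices driven by quantum fields \cite{garzol,goujamnur}. They serve as filters for quantum signals, and as coherent controllers for other quantum systems \cite{jamnurpet}. A design procedure for such a filter or controller usually delivers a transfer function, which must then be assembled from available devices.

Several solutions of this realization problem are known. In \cite{nurjamdoh,nur10a}, single-mode oscillators are placed in cascade, and are further coupled by direct interactions or by feedback. A cascade alone realizes the transfer function of every passive LQSS \cite{nur10b,pet11}, and of a generic LQSS \cite{nurgripet}. Grivopoulos and Petersen \cite{gripet} proposed a different architecture. Each of $n$ cavities receives an interconnection port, and these $n$ ports are joined through a static network. The detunings and the interconnection couplings may be chosen in advance, because the static network supplies the desired Hamiltonian. The price is a feedback network with $n$ channels, even when the system has a single input.

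This architecture suggests a question. Suppose that the whole dynamical part, which we call the \emph{bank}, is fixed, and that the transfer function is selected by the static network alone. Must the static network have a channel for every mode? A transfer function with $n$ modes and $m$ inputs has $4mn$ parameters besides its value at infinity, while a network with $k$ channels has about $2k^2$. Hence there is room for $k$ to be as small as $\sqrt{2mn}$. None of the constructions above gives a fixed bank with fewer than $n$ channels, and we know of no earlier lower bound. Work on minimality has concerned other resources, such as the number of modes \cite{gouzha,guo}.

In this work, we answer the question for the exact realization of stable systems, with ideal devices. For a bank with $N$ modes and $k$ channels that realizes all such systems with $n$ modes and $m$ inputs, we prove that
\[ N+k\geq 2n \qquad \mathrm{and} \qquad k(2k+1)+4mk\geq 4mn . \]
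The first inequality shows that the $n$ feedback channels of \cite{gripet} cannot be reduced with a fixed bank of $n$ modes. Conversely, for $n\leq N\leq 2n$ we construct a bank with
\[ k\leq 2n-N+4\sqrt{(m+3)(N-n)} . \]
So, to leading order, every extra cavity saves one channel, until the order $\sqrt{mn}$ allowed by the parameter count is reached. The construction covers every stable system, with no genericity assumption. Its closed loop is internally stable, and the one auxiliary external channel that it uses adds no noise to the $m$ outputs. Squeezing is indispensable for this saving, even if the system to be realized is passive: a passive bank with a passive network needs $n$ channels for every $N$.

The construction pairs part of the system with a copy of opposite symplectic form. This device is the negative-mass oscillator of Tsang and Caves \cite{tsacav}. We then find coordinates in which most of the paired modes only pass a field to their neighbor. This step, Theorem \ref{thm:tower}, resembles the Rokhlin towers of ergodic theory, and the balance between long and short chains is that of the polynomial evaluation method of Paterson and Stockmeyer \cite{patsto}. The closest results in classical control concern pole placement by static output feedback, where order $\sqrt{n}$ inputs and outputs suffice for a generic plant \cite{wang}, and there are versions over the complex numbers for Hamiltonian systems \cite{helroswan}. Those results assign only the poles. Here the whole transfer function is assigned by a real symplectic network, and the bound $N+k\geq 2n$ shows that counting parameters does not give the full answer.

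Section \ref{sec:background} fixes the model and states the problem. Section \ref{sec:passive} settles the passive case, and Section \ref{sec:general} treats the general one. The Appendix proves Theorem \ref{thm:tower} and a lemma on simple eigenvalues.

\section{Background Material}
\label{sec:background}

\subsection{Notation and terminology}

\begin{enumerate}
\item Matrices and vector spaces are real, unless stated otherwise. Eigenvectors may be complex. $|x|$ is the Euclidean norm, and $\|X\|$ the corresponding operator norm.
\item $\JJ$ is the block-diagonal matrix, of the size required by context, with diagonal blocks $\bigl(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\bigr)$. The space $\RR^{2r}$ carries the symplectic form $\omega(x,x')=x^{\top}\JJ x'$. A subspace is \emph{symplectic} if $\omega$ is nondegenerate on it, and \emph{isotropic} if $\omega$ vanishes on it.
\item Pairs of vectors $(v_i,w_i)$ are \emph{canonical} if $\omega(v_i,w_j)=\delta_{ij}$ and $\omega(v_i,v_j)=\omega(w_i,w_j)=0$. In any symplectic space, canonical pairs can be completed to a basis of canonical pairs. Such a basis identifies the space with $(\RR^{2r},\omega)$.
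\item The adjoint of a map $X$ between symplectic spaces is defined by $\omega(X^{\sharp}y,x)=\omega(y,Xx)$. For matrices, $X^{\sharp}=-\JJ X^{\top}\JJ$. A square $X$ has the same eigenvalues as $X^{\sharp}$. It is \emph{symplectic} if $X^{\sharp}X=I$. It is \emph{$\sharp$-skew} if $X^{\sharp}=-X$, that is, if $X=\JJ H$ with $H$ symmetric. For $2r\times 2r$ matrices, both classes have dimension $r(2r+1)$.
\item A matrix $X$ is \emph{passive} if $X\JJ=\JJ X$. Then $X^{\sharp}=X^{\top}$, and this matrix is passive too.
\end{enumerate}

\subsection{Linear Quantum Stochastic Systems}
\label{sec:lqss}

We use the quadrature form of the model in \cite{goujamnur,gripet}. A LQSS $(S,C,F)$ with $n$ modes and $m$ channels (input/output pairs) consists of a symplectic scattering matrix $S^{2m\times 2m}$, a coupling matrix $C^{2m\times 2n}$, and a $\sharp$-skew matrix $F=\JJ H$, where $H^{2n\times 2n}$ is the Hamiltonian matrix. Writing $u\,dt$ and $y\,dt$ for the differentials of the input and output fields, its equations are
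\begin{equation}\label{eq:lqss}
\dot{x}=Ax-C^{\sharp}Su,\qquad y=Cx+Su,\qquad A=F-\tfrac12 C^{\sharp}C .
\end{equation}
A pair $(A,C)$ has this form exactly when
\begin{equation}\label{eq:pr}
A+A^{\sharp}+C^{\sharp}C=0 .
\end{equation}
The transfer function $G(s)=[I-C(sI-A)^{-1}C^{\sharp}]S$ does not depend on the canonical basis used for the state. The system is \emph{passive} if $S$, $C$ and $F$ are passive, and \emph{stable} if all eigenvalues of $A$ have negative real part.

For a stable system, no eigenvector of $F$ lies in $\Ker C$. Indeed, $Fv=\lambda v$ and $Cv=0$ give $Av=\lambda v$ and $A^{\sharp}v=-\lambda v$, so that both $\lambda$ and $-\lambda$ would be eigenvalues of $A$. Hence $(C,F)$ is observable, and by taking adjoints,
\[ \mathcal{C}=[\,C^{\sharp}\ \ FC^{\sharp}\ \ldots\ F^{2n-1}C^{\sharp}\,] \]
has rank $2n$. In particular, a stable LQSS is minimal, see also \cite{gouzha}.

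We call $CF^jC^{\sharp}$, $j\geq 0$, the \emph{moments} of the system. They are determined by $G$, because $S=G(\infty)$ and
\begin{equation}\label{eq:cayley}
C(sI-F)^{-1}C^{\sharp}=2\,\big(I-G(s)S^{-1}\big)\big(I+G(s)S^{-1}\big)^{-1}.
\end{equation}
The next lemma locates a stable system inside any system with the same moments.

\begin{lemma}\label{lem:embed}
Let $(S,C,F)$ be a stable LQSS with $n$ modes. Let $\tilde{F}^{2N\times 2N}$ be $\sharp$-skew, and suppose that $C_1\tilde{F}^jC_1^{\sharp}=CF^jC^{\sharp}$ for $0\leq j\leq 4n$. Then there is a matrix $T^{2N\times 2n}$ with
\[ C_1T=C,\qquad T^{\sharp}\tilde{F}^jT=F^j\quad (j=0,1,2). \]
In particular, $T$ is injective, and $T^{\top}\tilde{H}T=H$, where $\tilde{F}=\JJ\tilde{H}$. If $C$, $F$, $C_1$ and $\tilde{F}$ are passive, then $T$ can be taken passive.
\end{lemma}
\textbf{Proof:} Let $\tilde{\mathcal{C}}=[\,C_1^{\sharp}\ \tilde{F}C_1^{\sharp}\ \ldots\ \tilde{F}^{2n-1}C_1^{\sharp}\,]$. The blocks of $\tilde{\mathcal{C}}^{\sharp}\tilde{F}^j\tilde{\mathcal{C}}$ are $(-1)^aC_1\tilde{F}^{a+j+b}C_1^{\sharp}$, with $0\leq a,b\leq 2n-1$. Hence $\tilde{\mathcal{C}}^{\sharp}\tilde{F}^j\tilde{\mathcal{C}}=\mathcal{C}^{\sharp}F^j\mathcal{C}$ for $j\leq 2$. Likewise, $C_1\tilde{\mathcal{C}}=C\mathcal{C}$. Take $T=\tilde{\mathcal{C}}P$, where $P=\mathcal{C}^{\top}(\mathcal{C}\mathcal{C}^{\top})^{-1}$ is a right inverse of $\mathcal{C}$. This formula preserves passivity.$\blacksquare$

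\medskip
Our basic device is a \emph{chain} of length $d$, that is, a cascade of $d$ identical one-port cavities with detuning $\Delta$ and coupling coefficient $\kappa>0$. It has $S=I_2$ and $C=\sqrt{\kappa}\,[I_2\ \ldots\ I_2]$. The $2\times 2$ blocks of its matrix $F$ are $\Delta\JJ$ on the diagonal, $\frac{\kappa}{2}I_2$ above it, and $-\frac{\kappa}{2}I_2$ below it. A chain is passive. It is stable, because $A$ is block-triangular with diagonal blocks $\Delta\JJ-\frac{\kappa}{2}I_2$. Also,
\begin{equation}\label{eq:band}
\|H-\Delta I\|\leq d\kappa/2 .
\end{equation}
A chain can be regarded as a system with $m$ channels, by letting $m-1$ fields pass unchanged.

A cavity with $\Delta=0$ and $\kappa=2$ will be called \emph{standard}. Its transfer function is $\frac{s-1}{s+1}I_2$. The value of $\kappa$ only fixes the unit of time.

\subsection{Static Networks and Banks}
\label{sec:banks}

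A static linear optical network acts on its input fields by a symplectic matrix. Every symplectic matrix can be implemented with phase shifters, beam splitters and squeezers, and a passive one needs no squeezers \cite{reck,bra}.

A \emph{bank} is any LQSS $(I,C_0,F_0)$, with $F_0=\JJ H_0$. We denote its numbers of modes and channels by $N$ and $k$, and its input and output by $u_0$ and $y_0$. It is connected to $m+\ell$ external channels by a static network,
\begin{equation}\label{eq:loop}
\begin{pmatrix} y\\ u_0\end{pmatrix}=R\begin{pmatrix} u\\ y_0\end{pmatrix},\qquad R=\begin{pmatrix}R_{11}&R_{12}\\R_{21}&R_{22}\end{pmatrix}.
\end{equation}
The symplectic matrix $R$ includes any pre- and post-processing, as well as any scattering matrix of the bank. We require the connection to be \emph{well-posed}, meaning that $I-R_{22}$ is invertible.

Let $Q=(I-R_{22})^{-1}$, $K=R_{12}Q$, $Y=\frac12(Q^{\sharp}-Q)$, and $\tilde{S}=R_{11}+KR_{21}$. Eliminating $u_0$ and $y_0$ gives
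\begin{equation}\label{eq:elim}
\dot{x}=\big[F_0-C_0^{\sharp}(Q-\tfrac12 I)C_0\big]x-C_0^{\sharp}QR_{21}u,\qquad y=KC_0x+\tilde{S}u .
\end{equation}
From $R^{\sharp}R=I$ and $R_{22}Q=Q-I$, we obtain $K^{\sharp}K=Q+Q^{\sharp}-I$ and $K^{\sharp}\tilde{S}=QR_{21}$. The matrix $\tilde{S}$ is symplectic, because $R$ maps $(u,QR_{21}u)$ to $(\tilde{S}u,QR_{21}u)$. So the closed loop is the LQSS $(\tilde{S},\tilde{C},\tilde{F})$ with
\begin{equation}\label{eq:closed}
\tilde{C}=KC_0,\qquad \tilde{F}=F_0+C_0^{\sharp}YC_0,\qquad \tilde{H}=H_0-C_0^{\top}\JJ YC_0,\qquad Y^{\sharp}=-Y .
\end{equation}

We say that the bank \emph{realizes} a LQSS with transfer function $G$ if, for some $\ell\geq 0$ and some well-posed connection, the closed loop has transfer function $\diag(G,G')$. The $\ell$ \emph{auxiliary} channels described by $G'$ are discarded, and their noise does not reach the first $m$ outputs. Let $K_1$ consist of the first $2m$ rows of $K$. By (\ref{eq:cayley}), a system $(S,C,F)$ realized by the bank satisfies
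\begin{equation}\label{eq:moments}
CF^jC^{\sharp}=C_1\tilde{F}^jC_1^{\sharp}\quad (j\geq 0),\qquad \mathrm{where}\ C_1=K_1C_0 .
\end{equation}
Thus Lemma \ref{lem:embed} applies to every stable system that the bank realizes.

A bank is \emph{$(m,n)$-universal} if it realizes every stable LQSS with $m$ channels and $n$ modes. Lemma \ref{lem:embed} shows that it then has at least $n$ modes. For $m,n\geq 1$ and $N\geq n$, we define
\[ k^{\star}(m,n,N)=\text{the least number of channels of a $(m,n)$-universal bank with at most $N$ modes.} \]
The definition admits active banks, any number of auxiliary channels, and unstable hidden modes. The lower bounds for $k^{\star}$ hold in this generality. The constructions use passive banks, $\ell\leq 1$, and stable closed loops.

\section{Realization with Passive Banks and Passive Networks}
\label{sec:passive}

We first check that $n$ channels are enough. The following variant of the scheme of \cite{gripet} moves the system couplings into the static network. It is the bilinear transformation of classical reactance extraction \cite{youtis}. We state it for general systems, since it will be needed again.

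\begin{lemma}\label{lem:wave}
Let $(S,C,F)$ be a stable LQSS with $n$ modes. For vectors $x$ and $u$, let $f=Ax-C^{\sharp}Su$ and $y=Cx+Su$. Then the relation
\begin{equation}\label{eq:wave}
R\begin{pmatrix}u\\ (x-f)/\sqrt{2}\end{pmatrix}=\begin{pmatrix}y\\ -(x+f)/\sqrt{2}\end{pmatrix}
\end{equation}
defines a symplectic matrix $R$, which is passive if the system is. The connection of $R$ with $n$ separate standard cavities is well-posed, and its closed loop is $(S,C,F)$.
\end{lemma}
\textbf{Proof:} Since $I-A$ is invertible, so is the map $(x,u)\mapsto(u,x-f)$. Hence $R$ is well defined, and it commutes with $\JJ$ if $S$, $C$ and $F$ do. For two pairs $(x,u)$ and $(x',u')$, equation (\ref{eq:pr}) gives
\[ \omega(y,y')-\omega(u,u')+\omega(f,x')+\omega(x,f')=0 . \]
This says that $R$ preserves $\omega$. Setting $u=0$, we find $I-R_{22}=2(I-A)^{-1}$, so the connection is well-posed. The cavities obey $\dot{x}=-x-\sqrt{2}\,u_0$ and $y_0=\sqrt{2}\,x+u_0$. The last equation and (\ref{eq:loop}) have the unique solution $y_0=(x-f)/\sqrt{2}$, $u_0=-(x+f)/\sqrt{2}$. It gives $\dot{x}=f$ and the output $y$.$\blacksquare$

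\medskip
Now consider a passive bank with $k<n$ channels. Let $\Pi$ be the orthogonal projection onto $\Ker C_0$, let $H_{00}$ be the restriction of $\Pi H_0$ to $\Ker C_0$, and let $\Lambda$ be the set of eigenvalues of this symmetric map. The finite set $\Lambda$ depends only on the bank. By (\ref{eq:closed}), every closed loop satisfies
\[ \Pi\tilde{H}x=H_{00}x\qquad \mathrm{for}\ x\in\Ker C_0 . \]

Suppose that a passive network makes the bank realize a stable passive system with $n$ modes, and that the eigenvalues of its Hamiltonian matrix $H$ lie in $[\lambda-\delta,\lambda+\delta]$. The matrix $T$ of Lemma \ref{lem:embed} is passive, and $\tilde{H}^2=-\tilde{F}^2$, $H^2=-F^2$. Therefore $T^{\top}\tilde{H}^jT=H^j$ for $j=0,1,2$. Since $2n>2k$, there is a $\xi\neq 0$ with $x=T\xi\in\Ker C_0$. Then $|x|=|\xi|$, and
\[ |(H_{00}-\lambda I)x|\leq|(\tilde{H}-\lambda I)x|=|(H-\lambda I)\xi|\leq\delta\,|x| . \]
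Hence $[\lambda-\delta,\lambda+\delta]$ contains a point of $\Lambda$. By (\ref{eq:band}), this condition fails for a chain of length $n$ with $\Delta\notin\Lambda$ and $\kappa$ small. Together with Lemma \ref{lem:wave}, this proves the following theorem.

\begin{theorem}\label{thm:passive}
Consider passive banks that realize, with passive static networks, every stable passive LQSS with $m$ channels and $n$ modes. The least number of channels of such a bank is exactly $n$, with no restriction on the number of its modes. Moreover, if a passive bank with fewer than $n$ channels realizes one such system with a passive network, then every closed interval that contains the eigenvalues of its Hamiltonian matrix meets $\Lambda$.
\end{theorem}

\begin{example}\label{ex:passive}
Let the bank consist of single standard cavities and of at least one chain of $d\geq 2$ standard cavities, with fewer than $n$ channels in all. The single cavities do not contribute to $\Ker C_0$. On a chain, the compression of $F_0$ to $\Ker C_0$ acts on the vectors $(v,\zeta v,\ldots,\zeta^{d-1}v)$, where $\zeta^d=1$ and $\zeta\neq 1$, as multiplication by $(1+\zeta)/(1-\zeta)$. Hence
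\[ \Lambda=\{\cot(\pi j/d):\ j=1,\ldots,d-1\}. \]
No passive network can make this bank realize a chain of length $n$ whose detuning is farther than $n\kappa/2$ from $\Lambda$. We shall see that suitable banks of this very form become universal when squeezers are allowed.
\end{example}

\section{Realization with General Static Networks}
\label{sec:general}

The main result of the paper is the following.

\begin{theorem}\label{thm:main}
Let $m,n\geq 1$ and $N\geq n$, and write $k^{\star}=k^{\star}(m,n,N)$.
\begin{enumerate}
\item $N+k^{\star}\geq 2n$. In particular, $k^{\star}(m,n,n)=n$.
\item $k^{\star}(2k^{\star}+1)+4mk^{\star}\geq 4mn$.
\item If $N\leq 2n$, then $k^{\star}\leq 2n-N+4\sqrt{(m+3)(N-n)}$. This bound is achieved by a bank made of chains of standard cavities, with stable closed loops and at most one auxiliary channel.
\item With $\Theta=\max\{2n-N,\sqrt{n\min(m,n)}\}$, we have $\frac23\,\Theta\leq k^{\star}\leq 9\,\Theta$.
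\end{enumerate}
\end{theorem}

Lemma \ref{lem:wave} gives $k^{\star}\leq n$ in all cases. We begin with the lower bounds.

\medskip
\noindent\textbf{Proof of parts 1 and 2:} Take a universal bank with $N$ modes and $k$ channels, and let $\rho=\Rank C_0\leq 2k$. By (\ref{eq:band}), a chain of length $n$ with $\Delta>n\kappa/2$ has a positive definite Hamiltonian matrix. The bank realizes it, so by Lemma \ref{lem:embed}, the corresponding $\tilde{H}$ is positive definite on the $2n$-dimensional space $\Ima T$. By (\ref{eq:closed}), the quadratic forms of $\tilde{H}$ and $H_0$ agree on $\Ker C_0$. Hence $H_0$ is positive definite on a subspace of $\Ker C_0$ of dimension at least $2n-\rho$.

A chain with $\Delta<-n\kappa/2$ gives in the same way a subspace of $\Ker C_0$, of dimension at least $2n-\rho$, on which $H_0$ is negative definite. The two subspaces intersect trivially, so $2(2n-\rho)\leq 2N-\rho$. Thus $4n\leq 2N+2k$, which proves part 1.

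For part 2, we use two facts about a polynomial map on a semialgebraic set \cite[Sections 2.8 and 9.3]{bcr}. Its image is semialgebraic, of no larger dimension than the set. If all its fibers have dimension at most $q$, then the dimension of the set exceeds that of the image by at most $q$.

The stable pairs $(C,F)$ form a nonempty open semialgebraic set of dimension $4mn+n(2n+1)$. Map each pair to its moments of orders $0,\ldots,4n$. By Lemma \ref{lem:embed}, every pair in the fiber through $(C,F)$ has the form $(CT^{\sharp},TFT^{\sharp})$ with $T$ symplectic. So the fibers have dimension at most $n(2n+1)$. By (\ref{eq:closed}) and (\ref{eq:moments}), the moments of a realized pair are the values of a fixed polynomial map at some $(K_1,Y)$, and $(K_1,Y)$ ranges over a space of dimension $4mk+k(2k+1)$. Therefore the realized stable pairs lie in a semialgebraic set of dimension at most $4mk+k(2k+1)+n(2n+1)$. Part 2 follows.$\blacksquare$

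\medskip
For the upper bound, we use the freedom to choose the canonical basis in Lemma \ref{lem:wave}. If $R$ sends the output of one cavity unchanged to the input of another, that link can be built into the bank, and one channel is saved. We need many such links, in a pattern that is the same for all systems. Two results provide them. The first concerns a single symplectic map, and is proved in the Appendix.

\begin{theorem}\label{thm:tower}
Let $U$ be a symplectic map of a $2r$-dimensional symplectic space $E$, with $2r$ distinct real eigenvalues. Let $W\subset E$ be a subspace of codimension at most $\mu$. If the integers $p\geq 0$ and $d\geq 2$ satisfy
\[ pd+(\mu+1)(d-1)\leq r, \]
then there are vectors $v_i,w_i\in E$, $0\leq i<p$, such that
\begin{enumerate}
\item the $pd$ pairs $(U^jv_i,U^jw_i)$, $0\leq i<p$, $0\leq j<d$, are canonical, and
\item $U^jv_i$ and $U^jw_i$ belong to $W$ for $0\leq j\leq d-2$.
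\end{enumerate}
\end{theorem}

A system with a definite Hamiltonian matrix has an $F$ with imaginary eigenvalues, and is far from this situation. The second result shows that $e$ extra modes produce $2e$ modes with real eigenvalues, up to a defect that depends only on $m$. The \emph{concatenation} of two systems is the system whose matrices are the direct sums of theirs.

\begin{theorem}\label{thm:mirror}
Let $(S,C,F)$ be a stable LQSS with $m$ channels and $n$ modes. Let $1\leq e\leq n$, with $e$ even or $e=n$. There is a stable LQSS with one channel and $e$ modes whose concatenation with $(S,C,F)$, with matrices $\hat{A}$ and $\hat{C}$, has the following property. Its state space contains a symplectic subspace $E$ of dimension $4e$, and $E$ contains a subspace $D$ of codimension at most $2m+4$, such that
\[ \hat{C}x=0\quad \mathrm{and}\quad \hat{A}x=\Phi x\qquad \mathrm{for}\ x\in D . \]
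Here $\Phi$ is a $\sharp$-skew map of $E$ with $4e$ distinct real eigenvalues, none equal to $\pm1$.
\end{theorem}
\textbf{Proof:} We first select the modes to be paired. By Lemma \ref{lem:simple} in the Appendix, there is a $\sharp$-skew $Y$ such that the $\sharp$-skew matrix $F_1=F+C^{\sharp}YC$ has $2n$ distinct eigenvalues. Note that $A=F_1$ on $\Ker C$. The spectrum of $F_1$ is invariant under negation and conjugation. It has an even number of points, so it does not contain $0$. Eigenvectors for $\lambda$ and $\lambda'$ are $\omega$-orthogonal unless $\lambda+\lambda'=0$, where $\omega$ is extended bilinearly. Hence the groups $\{\pm\lambda,\pm\lambda^*\}$ split $\RR^{2n}$ into $\omega$-orthogonal invariant symplectic subspaces of dimensions $2$ and $4$.

Some of these subspaces add up to a subspace $Z$ of dimension $2e$. This is clear if $e=n$. If $e$ is even, we take as many of dimension $4$ as possible, and fill up with those of dimension $2$. Let $F_Z$ be the restriction of $F_1$ to $Z$.

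Next, we construct the additional system. Since its eigenvalues are distinct, $F_Z$ has a cyclic vector $b\in Z$. By pole placement for the controllable pair $(F_Z,b)$, there is a $g\in Z$ such that
\[ A'=F_Z+b\,\gamma,\qquad \gamma=\omega(g,\cdot), \]
has $2e$ distinct negative eigenvalues, none equal to $-1$. With $\beta=\omega(b,\cdot)$, we have $A'^{\sharp}=-F_Z-g\,\beta$. Let $\bar{Z}$ be the space $Z$ with the form $-\omega$. Adjoints of maps from $Z$ to itself are the same for both forms. Define $C':\bar{Z}\to\RR^2$ by $C'x=(\gamma(x),\beta(x))^{\top}$. Then
\[ \omega\big((A'+A'^{\sharp})x,x'\big)=\gamma(x)\beta(x')-\beta(x)\gamma(x')=\omega(C'x,C'x') . \]
This is (\ref{eq:pr}) for the state space $\bar{Z}$. So $(A',C')$, with scattering matrix $I_2$, is a stable LQSS with one channel and $e$ modes.

The concatenation has state space $\RR^{2n}\oplus\bar{Z}$. Let $E=Z\oplus\bar{Z}$, and write its elements as $(x_1,x_2)=(\xi+\eta,\xi-\eta)$, with $\xi,\eta\in Z$. In these coordinates, the form of $E$ is
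\[ \omega(x_1,x_1')-\omega(x_2,x_2')=2\,\omega(\xi,\eta')+2\,\omega(\eta,\xi') . \]
Hence the map $\Phi:(\xi,\eta)\mapsto(A'\xi,-A'^{\sharp}\eta)$ is $\sharp$-skew. Its eigenvalues are those of $A'$ and their negatives, as required.

Let $D$ be defined in $E$ by the $2m+4$ equations
\[ Cx_1=0,\qquad \beta(x_1)=\gamma(x_1)=\beta(x_2)=\gamma(x_2)=0 . \]
On $D$ we have $\hat{C}x=0$ and $\hat{A}x=(Ax_1,A'x_2)=(F_Zx_1,F_Zx_2)$. Also, $\beta$ and $\gamma$ vanish at $\xi$ and $\eta$. So $\Phi$ acts as $F_Z$ on $\xi$ and $\eta$, and therefore on $x_1$ and $x_2$. Thus $\hat{A}x=\Phi x$.$\blacksquare$

\medskip
Combining the two results gives explicit universal banks.

\begin{theorem}\label{thm:bank}
Let $1\leq e\leq n$, with $e$ even or $e=n$, and let the integers $p\geq 0$ and $d\geq 2$ satisfy
\begin{equation}\label{eq:budget}
pd+(2m+5)(d-1)\leq 2e .
\end{equation}
Arrange $n+e$ standard cavities into $p$ chains of length $d$ and $n+e-pd$ single cavities. This bank, which has $k=n+e-p(d-1)$ channels, is $(m,n)$-universal. Each realization uses one auxiliary channel, and has a stable closed loop.
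\end{theorem}
\textbf{Proof:} Given a stable system with transfer function $G$, form the concatenation of Theorem \ref{thm:mirror}. It is stable, and its transfer function is $\diag(G,G')$. Let $R$ be the symplectic map that (\ref{eq:wave}) assigns to it. This definition does not involve a choice of basis for the state. Put
\[ U=-(I+\Phi)(I-\Phi)^{-1},\qquad W=(I-\Phi)D . \]
Then $U$ is a symplectic map of $E$ with distinct real eigenvalues, and $W$ has codimension at most $2m+4$ in $E$. Taking $u=0$ and $x\in D$ in (\ref{eq:wave}), we obtain
\begin{equation}\label{eq:wire}
R\begin{pmatrix}0\\ v\end{pmatrix}=\begin{pmatrix}0\\ Uv\end{pmatrix}\qquad \mathrm{for}\ v\in W .
\end{equation}

By (\ref{eq:budget}), Theorem \ref{thm:tower} applies with $r=2e$ and $\mu=2m+4$. Complete the pairs $(U^jv_i,U^jw_i)$ to a canonical basis of the whole state space. In this basis, Lemma \ref{lem:wave} realizes the concatenation with $n+e$ separate standard cavities. We give the label $(i,j)$ to the cavity that corresponds to $(U^jv_i,U^jw_i)$.

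For $j\leq d-2$, equation (\ref{eq:wire}) says that $R$ maps the coordinate plane of the output of cavity $(i,j)$ identically onto the coordinate plane of the input of cavity $(i,j+1)$. Being symplectic, $R$ maps the $\omega$-orthogonal complement of the former planes onto that of the latter. These complements are the sums of the remaining coordinate planes. So, after reordering, $R$ is the direct sum of $p(d-1)$ plain links and a symplectic matrix $R'$ on $m+1+k$ channels.

The links join the cavities into exactly the bank of the statement. Its connection with $R'$ is well-posed. Indeed, a null vector of $I-R'_{22}$, repeated along each chain, gives a null vector of $I-R_{22}$, and hence vanishes. The equations of the network have not changed, so the closed loop is still the stable concatenation.$\blacksquare$

\medskip
\noindent\textbf{Proof of parts 3 and 4 of Theorem \ref{thm:main}:} Let $e=N-n$ and $M=2m+6$. The bound in part 3 is $n-e+2\sqrt{2eM}$. If $2e\leq M$, this is at least $n$, and Lemma \ref{lem:wave} suffices.

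Otherwise, let $e'$ be the even one of $e$ and $e-1$, and let $d=\lceil\sqrt{2e/M}\,\rceil\geq 2$. The even integer $M(d-1)$ is less than $\sqrt{2eM}<2e$, so it is at most $2e'$. Hence there is a largest integer $p\geq 0$ with $pd+(M-1)(d-1)\leq 2e'$. Maximality gives $2e'-pd\leq M(d-1)$. Since $(M-1)(d-1)\geq d$, we also have $p\leq 2e/d-1$. Theorem \ref{thm:bank}, applied with $e'$, yields a bank with at most $N$ modes and
\[ k=(n-e')+(2e'-pd)+p\ \leq\ n-e+M(d-1)+\frac{2e}{d}\ \leq\ n-e+2\sqrt{2eM} . \]

For part 4, let $m'=\min(m,n)$ and $\sigma=\sqrt{m'n}\geq m'$. Part 2 and $k^{\star}\leq n$ give
\[ 3(k^{\star})^2\geq k^{\star}(2k^{\star}+1)\geq 4m'(n-k^{\star})\geq 4\sigma^2-4\sigma k^{\star} . \]
That is, $(3k^{\star}-2\sigma)(k^{\star}+2\sigma)\geq 0$. With part 1, this proves the lower bound. If $m\geq n$, then $k^{\star}\leq n=\sigma$. If $m<n$, we apply part 3 with $\min(N,2n)$ in place of $N$, and use $m+3\leq 4m$. This gives $k^{\star}\leq\max(2n-N,0)+8\sigma\leq 9\,\Theta$.$\blacksquare$

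\begin{example}\label{ex:general}
Let $m=1$ and $n=1000$. Theorems \ref{thm:main} and \ref{thm:bank} give the following numbers.
\begin{center}
\upshape
\begin{tabular}{c|l|c|c}
$N$ & bank & channels & lower bound\\ \hline
$1000$ & $1000$ single cavities & $1000$ & $1000$\\
$1500$ & $70$ chains of length $13$, $590$ single cavities & $660$ & $500$\\
$2000$ & $111$ chains of length $17$, $113$ single cavities & $224$ & $44$
\end{tabular}
\end{center}
The last two banks are of the type considered in Example \ref{ex:passive}. They realize every stable passive system of this size, but for some of these systems the static network must contain squeezers.
\end{example}

Some remarks on these results follow.
\begin{enumerate}
\item For fixed $m$, if $n\to\infty$ and $N/n\to\alpha\geq 1$, then $k^{\star}/n\to\max(2-\alpha,0)$. For $m\leq n$ and $N=2n$, the static network has $O(\sqrt{mn})$ channels. A fully programmable mesh \cite{reck,bra} of that size has $O(mn)$ components, which is the order of the number of parameters of $G$.

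\item A stable LQSS is minimal. So a stable closed loop with $N>n$ modes cannot have the transfer function $G$ alone, and the auxiliary channel of Theorem \ref{thm:bank} cannot be removed without losing stability.

\item The proof of part 2 shows that a bank violating that inequality realizes only a set of stable pairs $(C,F)$ of measure zero. There are countably many banks made of chains of standard cavities. Hence, for almost every system, the inequality is necessary even if the chain lengths are chosen after the system is known.

\item Theorem \ref{thm:bank} has a discrete-time form, in which a chain is a single delay line, as in feedback delay networks \cite{rocsmi}. Let $R$ be a symplectic matrix on $m+n$ channels, with $R_{22}$ of spectral radius less than $1$. Closing $n$ channels through unit delays $z$ gives the filter
\[ \mathcal{G}(z)=R_{11}+zR_{12}(I-zR_{22})^{-1}R_{21} . \]
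Closing them through standard cavities gives a LQSS with transfer function $\mathcal{G}(\frac{s-1}{s+1})$. It is stable, since $A=I-2(I-R_{22})^{-1}$ by (\ref{eq:elim}). Its realization is an identity between rational functions of $z=\frac{s-1}{s+1}$, so the cavities can be replaced by unit delays again. The resulting loop matrix $(\hat{A}+I)(\hat{A}-I)^{-1}$ has spectral radius less than $1$. Thus one fixed set of at most $4\sqrt{(m+3)n}$ delay lines, of at most two different lengths, realizes all these filters stably, with at most one auxiliary channel.

\item We have not determined the constant in the square-root regime. For $N\geq 2n$ and $1\ll m\ll n$, our bounds are asymptotic to $\sqrt{2mn}$ and $4\sqrt{mn}$. We also give no bound on the strength of the squeezers, or on the sensitivity of the networks to losses and unmodelled delays.
\end{enumerate}

\section*{Appendix}

We prove here Theorem \ref{thm:tower}, and the lemma used in Theorem \ref{thm:mirror}.

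\medskip
\noindent\textbf{Proof of Theorem \ref{thm:tower}:} Eigenvectors of $U$ for $\lambda$ and $\lambda'$ are $\omega$-orthogonal unless $\lambda\lambda'=1$. Since $\omega$ is nondegenerate and alternating, $E$ is the $\omega$-orthogonal sum of $r$ planes, each spanned by two eigenvectors $x_l$ and $x_l'$ with $\omega(x_l,x_l')=1$.

We first set aside some planes, which will serve to enforce property 2. Write $W=\Ker B$, with $B:E\to\RR^{\mu}$, and define
\[ \mathcal{O}x=(Bx,BUx,\ldots,BU^{d-2}x)\in\RR^{\mu(d-1)} . \]
Select as many eigenvectors as possible, at most one from each plane, so that their images under $\mathcal{O}$ are linearly independent. At most $\mu(d-1)$ are selected. Their span $L$ is $U$-invariant, and it is isotropic because they come from different planes.

Let $E'$ be the sum of the planes from which nothing was selected, and let $r'$ be the number of these planes. Then $E'$ is $U$-invariant and $\omega$-orthogonal to $L$, and
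\[ r'\geq r-\mu(d-1)\geq pd+d-1 . \]
By maximality, $\mathcal{O}$ maps both eigenvectors of each plane of $E'$ into $\mathcal{O}L$. Hence $\mathcal{O}E'\subset\mathcal{O}L$.

Next, we obtain property 1 inside $E'$. Let $X$ and $X'$ be the spans of the $x_l$ and of the $x_l'$, respectively, over the planes of $E'$. They are invariant and isotropic, and $\omega$ pairs them nondegenerately. Let $a$ be the sum of these $x_l$. The eigenvalues are distinct, so $a,Ua,\ldots,U^{r'-1}a$ is a basis of $X$. Let $c_0,\ldots,c_{r'-1}$ be the dual basis of $X'$, so that $\omega(U^ja,c_l)=\delta_{jl}$ for $0\leq j,l<r'$. Define
\[ v_i'=U^{id}a,\qquad w_i'=U^{-(d-1)}c_{id+d-1},\qquad 0\leq i<p . \]
For $0\leq i,h<p$ and $0\leq j,l<d$, we have
\[ \omega(U^jv_i',U^lw_h')=\omega\big(U^{id+j-l+d-1}a,\ c_{hd+d-1}\big) . \]
The exponent on the right lies between $0$ and $pd+d-2\leq r'-1$. So this number is $1$ if $(i-h)d=l-j$, and $0$ otherwise. As $|l-j|<d$, the first case means $i=h$ and $j=l$. Since $X$ and $X'$ are isotropic, the pairs $(U^jv_i',U^jw_i')$ are canonical.

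Finally, since $\mathcal{O}E'\subset\mathcal{O}L$, we can subtract elements of $L$ from $v_i'$ and $w_i'$ to obtain vectors $v_i$ and $w_i$ in $\Ker\mathcal{O}$. This is property 2. The subtraction changes each $U^jv_i'$ and $U^jw_i'$ by an element of $L$. Because $L$ is isotropic and $\omega$-orthogonal to $E'$, none of the values of $\omega$ between these vectors changes. So property 1 persists.$\blacksquare$

\medskip
For unstructured output feedback, the next statement goes back to Davison and Wang \cite{davwan}. We need the feedback to be $\sharp$-skew.

\begin{lemma}\label{lem:simple}
Let $F^{2n\times 2n}$ be $\sharp$-skew, and suppose that no eigenvector of $F$ lies in the kernel of $C^{2m\times 2n}$. Then there is a real $\sharp$-skew $Y$ such that $F_Y=F+C^{\sharp}YC$ has $2n$ distinct eigenvalues.
\end{lemma}
\textbf{Proof:} The discriminant of the characteristic polynomial of $F_Y$ is a polynomial in the independent entries of the symmetric matrix $\JJ Y$. If it vanished for all real $Y$, it would vanish for all complex $Y$. So it suffices to find a complex $Y$, and we extend $\omega$ bilinearly and $\sharp$ linearly. Note that no eigenvector of any $F_Y$ lies in $\Ker C$.

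We first find a $Y$ for which all eigenspaces are one-dimensional. For $s\in\mathbb{C}$, the map $(x,u)\mapsto(sI-F)x-C^{\sharp}u$ is onto. Indeed, a vector $v$ that is $\omega$-orthogonal to its image satisfies $Fv=-sv$ and $Cv=0$. So the kernel $V_s$ of this map has dimension $2m$. The pairs $(s,P)$, where $P$ is a two-dimensional subspace of $V_s$, therefore form a variety of dimension $1+2(2m-2)=4m-3$.

Suppose that $F_Y$ has two independent eigenvectors for the eigenvalue $s$. The corresponding vectors $(x,YCx)$ span a plane $P\subset V_s$. On $P$, the map $(x,u)\mapsto Cx$ is injective, and $YCx=u$. For a given plane with this injectivity property, the condition $YCx=u$ prescribes the symmetric matrix $\JJ Y$ on a two-dimensional subspace of $\mathbb{C}^{2m}$. After a congruence it prescribes two columns, that is, $4m-1$ independent entries. Hence the matrices $Y$ in question form a constructible set of codimension at least $(4m-1)-(4m-3)=2$. We choose a $Y$ outside this set, and rename $F_Y$ as $F$.

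Now every eigenvalue $\lambda$ of $F$ has a single Jordan block, of size $\nu_{\lambda}$, with eigenvector $v_{\lambda}$. The corresponding left eigenvector is $\omega(v_{-\lambda},\cdot)$. The coefficient of $(s-\lambda)^{-\nu_{\lambda}}$ in $(sI-F)^{-1}$ is thus a nonzero multiple of $v_{\lambda}\,\omega(v_{-\lambda},\cdot)$. Choose $y\in\mathbb{C}^{2m}$ with $\omega(y,Cv_{\lambda})\neq 0$ for all $\lambda$, and let $b=C^{\sharp}y$. Then $\omega(b,(sI-F)^{-1}b)$ has a pole of order $\nu_{\lambda}$ at every $\lambda$. So it equals $\psi/\chi$, where $\chi(s)=\det(sI-F)$, and $\psi$ is a polynomial of degree less than $2n$ that is coprime to $\chi$.

For the $\sharp$-skew matrix $Y=t\,y\,\omega(y,\cdot)$, we have $F_Y=F+t\,b\,\omega(b,\cdot)$, with characteristic polynomial $\chi-t\psi$. By coprimality, this polynomial has a multiple root only if $t$ is a critical value of the nonconstant rational function $\chi/\psi$. There are finitely many such values, and any other $t$ completes the proof.$\blacksquare$

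\end{document}
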